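\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{On the Worst Case False Drop Rate for Correlated Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prescreening for containment is studied when query and record are drawn
independently from one source of arbitrarily correlated bits. If the number of
$1$-bits has standard deviation at most $\sigma$, then the best false drop rate
that $n$ target bits can guarantee tends to the Tur\'an density $(k-1)/(2k)$ for
$\sigma^{1/k}\ll n\ll\sigma^{1/(k-1)}$ and fixed $k\ge2$, and has order
$\sigma^2/n^2$ for $n\ge\sigma\ge1$. Neither the number of descriptors nor the
mean weight enters. The Tur\'an densities are attained by a superimposed code
together with its dual, both adapted to a small sample of records. No screen
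that retains all true matches has a better worst case. Superimposed codes alone
can fail almost always, even for $\sigma=0$, if $n$ is small compared with the
weight. The same densities govern monotone maps from finite partial orders to
short bitstrings.
\end{abstract}

\section{Introduction}
Substructure search in a chemical database begins with a containment test. Each
structure possesses some of $N$ descriptors, and a record can match a query only
if it has all the descriptors of the query. The descriptor sets are compressed
to $n$ bits, and a record is passed on to graph matching when its bits cover
those of the query. A true match must never be lost. A record that passes
although it lacks a descriptor of the query is a \emph{false drop}.

The usual compression is superimposed coding, in which every descriptor is given
a code word and the code words of a structure are combined by bitwise or.
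G\"unther \cite{Gun08}, who regards superposition as forced by the task,
computes the distribution of the resulting bitstrings and recommends code word
weights for uniform and for independent sources. For sources that are neither,
his last section suggests a single weight, computed from the moments of the
number of $1$-bits in a source word. He makes no claim of optimality there. We
ask how much can be achieved in this general case by any method.

Correlation changes the problem. Consider a series of compounds with a large
common scaffold, each of which lacks a few of the scaffold's descriptors. A short
superimposed code is filled up by the scaffold and gives nearly all members the
same string. If one member is taken as a reference, however, the others differ
from it in few positions. We show that a small number of references, drawn at
random, extract all that can be guaranteed.

A \emph{source} is any probability distribution on $\{0,1\}^N$. We assume that
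the query $X$ and the record $Y$ are independent draws from the same source, as
they are when a database is searched with its own entries. This assumption is
ours; the examples of \cite{Gun08} allow a separate query weight. For a monotone
map $\psi:\{0,1\}^N\to\{0,1\}^n$ the false drop rate is
\begin{equation}
\vartheta=P\bigl(X\not\le Y,\ \psi(X)\le\psi(Y)\bigr).
\end{equation}
Let $\vartheta^*(\sigma,n)$ be the supremum of $\min_\psi\vartheta$ over all $N$
and all sources whose weight, the number of $1$-bits, has standard deviation at
most $\sigma$. Put
\begin{equation}
\tau_k:=\frac{k-1}{2k}.
\end{equation}
Our main result is that for fixed $k\ge2$ and $\sigma\to\infty$
\begin{equation}\label{eqlaw}
\vartheta^*(\sigma,n)\to\tau_k\qquad\text{whenever}\qquad
\sigma^{1/k}\ll n\ll\sigma^{1/(k-1)},
\end{equation}
where $a\ll b$ means $a/b\to0$. The optimal rate is thus a step function of
$\ln n/\ln\sigma$. It is $1/4$ between $\sqrt\sigma$ and $\sigma$, it is $1/3$
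between $\sqrt[3]\sigma$ and $\sqrt\sigma$, and so on. No logarithmic factors are
lost at the jumps. For $n\ge\sigma\ge1$ we show that $\vartheta^*$ has order
$\sigma^2/n^2$. Both lower bounds hold for every $n$-bit description of the
records that loses no true match, whether or not it is tested by masking.

Superimposed random codes were analysed for fixed weights by Roberts
\cite{Rob79}, and Bloom filters \cite{Blo70} are a special case. Filters adapted
to a known distribution are treated in \cite{BHP22}, for sets of independently
drawn elements and queries of one element. Hunter, Milojevi\'c, Sudakov and Tomon
\cite[Lemma~1.11]{HMST24} show that a random code word of length $n$ is covered
by $r$ independent copies with probability at least $2^{-n/r-2}$. Our
counting bound is of the same kind and goes back to Carter et al.\ \cite{CFG78}.
Words sampled from the input distribution are used as references in the
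interactive disjointness protocols of Babai, Frankl and Simon \cite{BFS86} and of
Andoni, Jiang and Weinstein \cite{AJW25}. In order theory, the least length of a
monotone code with no false drops is the $2$-dimension \cite{Tro75}. Fox
\cite{Fox06} and Fox and Pham \cite{FP24} determine how large mutually
incomparable subsets of a partial order can be guaranteed, and we borrow a
construction from \cite{Fox06}. We know of no earlier determination of the worst
case rate (\ref{eqlaw}), or of its dependence on $\sigma$ alone.

Section~\ref{sectools} collects two elementary estimates. The code is built in
section~\ref{secsample}, and the matching sources in section~\ref{secworst}.
Section~\ref{secneed} shows that the code can dispense neither with its dual part
nor with the sample. Lengths above $\sigma$ are treated in
section~\ref{seclong}, and arbitrary partial orders in section~\ref{secposet}.

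\section{Masks and screens}\label{sectools}
We identify a source word $x$ with the set of its $1$-positions, and write $|x|$
for its weight and $\bar x$ for its complement. With $d(x,y):=|x\setminus y|$ the
Hamming distance is
\begin{equation}\label{eqham}
|x\oplus y|=d(x,y)+d(y,x)=2d(x,y)+|y|-|x|.
\end{equation}

\begin{definition}
A \emph{screen} of length $n$ is a map $\psi:\{0,1\}^N\to\{0,1\}^n$ together with
a rule that accepts or rejects a pair $(x,y)$ on the basis of $x$ and $\psi(y)$,
and that accepts whenever $x\subseteq y$. Its false drop rate is the probability
that $(X,Y)$ is accepted and $X\not\subseteq Y$.
\end{definition}

A monotone map is a screen under the rule $\psi(x)\le\psi(y)$. One of its bits
$f$ rejects $(x,y)$ if $f(x)=1$ and $f(y)=0$. The rate of a random code is
understood as an average, so that some fixed code does at least as well.

Let $S$ be a set of positions and $u>0$. Form a mask $T$ by selecting each
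position of $S$ independently with probability $1-e^{-1/u}$. The \emph{test}
$(\vee,S,u)$ is the random bit that is on when $x\cap T\ne\emptyset$. The test
$(\wedge,S,u)$ is the random bit that is on when $T\subseteq x$. Both are
monotone. Bits of the first kind make up a superimposed code. Bits of the second
kind make up its dual, in which the absent descriptors are superimposed. For a
pair $(x,y)$ put
\begin{equation}\label{eqab}
a:=|S\cap x\setminus y|,\qquad
b:=\begin{cases}|S\cap y|&\text{for }(\vee,S,u),\\
|S\setminus x|&\text{for }(\wedge,S,u).\end{cases}
\end{equation}
The bit rejects $(x,y)$ exactly when $T$ avoids the $b$ positions and meets the
$a$ positions. These two sets are disjoint, so the probability of rejection is
$e^{-b/u}(1-e^{-a/u})$.

\begin{definition}
A test \emph{detects $(x,y)$ with ratio $L$} if $b\le u\le La$.
\end{definition}

We shall often use $1-e^{-t}\ge t/(1+t)$ for $t\ge0$. It shows that a test which
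detects a pair with ratio $L\ge18$ rejects it with probability at least
\begin{equation}\label{eqrej}
\frac1{e(L+1)}\ge\frac1{3L}.
\end{equation}

The second estimate limits all screens. Let $G$ be a set of $g$ positions, let
$C\subseteq C'$ be fixed sets disjoint from $G$, and let $1\le s\le r\le g$. Take
the query $C\cup A$ and the record $C'\cup B$, where $A$ and $B$ are independent
uniform subsets of $G$ of sizes $s$ and $r$. Put $h=\lfloor r/s\rfloor$. Given a
screen, let $p_v$ be the probability that $\psi(C'\cup B)=v$, and let $q_v$ be
the probability that $C\cup A$ is accepted against the string $v$.

Draw $h$ independent copies of $A$ and complete their union at random to an
$r$-set $B^*$. By symmetry $B^*$ is uniform. If $\psi(C'\cup B^*)=v$, then all
$h$ queries are accepted against $v$. Hence $p_v\le q_v^h$, and by convexity the
probability of acceptance is
\[
\sum_vp_vq_v\ge\sum_vp_v^{1+1/h}\ge2^{-n/h}.
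\]
A true match has probability at most $r/g$. Every screen of length $n$ therefore
has, on these inputs, a false drop rate
\begin{equation}\label{eqcount}
\vartheta\ge2^{-n/h}-\frac rg\ge1-\frac nh-\frac rg.
\end{equation}
In particular, if queries and records may come from unrelated sources, no short
screen guarantees anything, even when both have fixed weight.

\section{Adapting the code to a sample}\label{secsample}
Fix integers $k\ge1$, $m\ge2$ and a real number $K\ge1$. Draw $m$ independent
words from the source and call them \emph{pivots}. Pivots are distinguished by
their indices and may coincide as words. For each ordered pair of different
pivots $z,z'$ we use the tests
\begin{equation}\label{eqtestA}
\bigl(\vee,\,z\setminus z',\,d(z,z')+1\bigr),\qquad
\bigl(\vee,\,\bar z,\,12d(z',z)+1\bigr),\qquad
\bigl(\wedge,\,z,\,12d(z,z')+1\bigr)
\end{equation}
with ratio $L=145$. For each pivot $z$ and each $t=1,\ldots,k$ we use the tests
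\begin{equation}\label{eqtestB}
\bigl(\vee,\,\bar z,\,6K^t\bigr),\qquad\bigl(\wedge,\,z,\,6K^t\bigr)
\end{equation}
with ratio $L=18K$. The code consists of $\lceil3L\ln m\rceil$ independent bits
from each test. By (\ref{eqrej}), a pair that some test detects with its ratio is
accepted with probability at most $1/m$. The length is at most
\begin{equation}\label{eqlen}
\bigl(1400m^2+120kmK\bigr)\ln m.
\end{equation}

Query, record and pivots together are $m+2$ independent words from the source,
and any two of them could have been the query and the record. This allows a
leave-out argument of the kind used in learning theory \cite{HLW94}. Let
$x_1,\ldots,x_{m+2}$ be arbitrary words. Call an ordered pair $(i,j)$ of
different indices \emph{detected} if $(x_i,x_j)$ is detected by one of the tests
(\ref{eqtestA}), (\ref{eqtestB}) formed from the other $m$ words. Call it
\emph{open} if
\begin{equation}
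x_i\not\subseteq x_j,\qquad|x_j|-|x_i|\le K^k,\qquad
(i,j)\text{ is not detected}.
\end{equation}
We bound the number of open pairs in three steps.

\textbf{Step 1:} \emph{For each $i$ there is a set $E_i$ of at most five indices
such that every open pair $(i,j)$ with $j\notin E_i$ satisfies}
\begin{equation}\label{eqstep1}
|x_i|<|x_j|\qquad\text{and}\qquad d(x_i,x_j)<K^{k-1}.
\end{equation}

Write $x=x_i$, and let $z=x_l$, $l\ne i$, be a word nearest to $x$ in Hamming
distance. Sort the indices $h\ne l$ once by $d(x_h,z)$ and once by $d(z,x_h)$,
breaking ties arbitrarily. Let $E_i$ consist of $l$ and the immediate neighbours
of $i$ in the two lists.

Let $(i,j)$ be open with $j\notin E_i$, and put $y=x_j$, $d=d(x,y)\ge1$ and
$D=|x\oplus y|$. Then $|x\oplus z|\le D$ and $|y\oplus z|\le2D$. At least half of
$x\setminus y$ lies in $\bar z$, or at least half lies in $z$. In the first case
we consider tests $(\vee,\bar z,u)$, for which $b=d(y,z)$ and $a\le d(x,z)$. In
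the second case we consider tests $(\wedge,z,u)$, for which $b=d(z,x)$ and
$a\le d(z,y)$. In either case
\begin{equation}\label{eqnear}
a\ge d/2,\qquad b\le2D.
\end{equation}

Suppose that $D\le3d$, so that $2D\le12a$. Since $j\notin E_i$, some index
$h\notin\{i,j,l\}$ stands between $i$ and $j$ in the first list in the first
case, and in the second list in the second case. Put $z'=x_h$, and let $v$ be
$d(z',z)$ or $d(z,z')$ respectively. Then $v$ lies between two numbers, of which
one is $b$ and the other is at least $a$, and both are at most $2D$. Thus
$\min(a,b)\le v\le12a$. As $b\le12a$, we get
\[
b\le12\min(a,b)\le12v+1\le145a.
\]
The second or third test in (\ref{eqtestA}) detects the pair, a contradiction.

Hence $D>3d$. By (\ref{eqham}) this means $d<|y|-|x|\le K^k$, which gives the
first half of (\ref{eqstep1}) and also $D<3K^k$. If $d\ge K^{k-1}$, then
(\ref{eqnear}) yields $b\le6K^k\le12Ka$, and a test (\ref{eqtestB}) with $t=k$
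detects the pair. So $d<K^{k-1}$.

\textbf{Step 2:} \emph{Let $y_0,\ldots,y_k$ be words of the list with different
indices. If $y_0\not\subseteq y_k$ and no pair $(y_i,y_j)$ with $i<j$ is
detected, then $d(y_i,y_{i+1})\ge K^{k-1}$ for some $i$.}

We show by induction on $t=0,\ldots,k-1$ that there are $i<j$ with
\begin{equation}\label{eqind}
j-i=k-t,\qquad d(y_i,y_j)\ge K^t.
\end{equation}
For $t=0$ this is the hypothesis. Assume (\ref{eqind}) with $t\le k-2$, so that
$j-i\ge2$, and put $S=y_i\setminus y_j$. The three sets
\[
S\setminus y_{i+1},\qquad S\cap y_{j-1},\qquad S\cap y_{i+1}\setminus y_{j-1}
\]
cover $S$, so one of them has at least $|S|/3\ge K^t/3$ elements.

If it is the first, apply the test $(\vee,\bar y_j,6K^{t+1})$ to the pair
$(y_i,y_{i+1})$. Here $a=|S\setminus y_{i+1}|$, so $u\le18Ka$. The pair is not
detected, hence $b=d(y_{i+1},y_j)>6K^{t+1}$. This gives (\ref{eqind}) for $t+1$.

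If it is the second, apply the test $(\wedge,y_i,6K^{t+1})$ to the pair
$(y_{j-1},y_j)$. Here $a=|S\cap y_{j-1}|$, and in the same way
$b=d(y_i,y_{j-1})>6K^{t+1}$. Again (\ref{eqind}) holds for $t+1$.

It cannot be the third. That set would be nonempty, so $i+1<j-1$. The first test
in (\ref{eqtestA}), with pivots $y_i$ and $y_j$, would then detect
$(y_{i+1},y_{j-1})$, because $b\le|S|+1\le6a$. This completes the induction.

\textbf{Step 3:} \emph{There are at most $\tau_k(m+2)^2+5(m+2)$ open pairs.}

Discard the at most $5(m+2)$ open pairs $(i,j)$ with $j\in E_i$. By
(\ref{eqstep1}) each remaining pair leads from a lighter word to a heavier one,
so these pairs are the edges of a simple graph on the $m+2$ indices. Suppose that
the graph has a clique of size $k+1$. Sorted by weight, its words satisfy the
hypothesis of step~2, whose conclusion contradicts (\ref{eqstep1}). By Tur\'an's
theorem \cite{Tur41}, a graph on $m+2$ vertices without such a clique has at most
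$(1-1/k)(m+2)^2/2$ edges. This proves the claim.

Now let the $m+2$ words be independent draws from the source. All ordered pairs
are equally likely to be open, so query and record form an open pair with
probability at most
\[
\frac{\tau_k(m+2)+5}{m+1}\le\tau_k+\frac6m.
\]
A false drop comes from an open pair, from a pair with $|Y|-|X|>K^k$, or from a
detected pair that the bits fail to reject. The last contributes at most $1/m$.
The difference $|Y|-|X|$ is symmetric and has variance at most $2\sigma^2$, so
Chebyshev's inequality gives $P(|Y|-|X|>K^k)\le\sigma^2/K^{2k}$. We have proved:

\begin{theorem}\label{thmupper}
Let query and record be independent draws from an arbitrary source. For $k\ge1$,
$m\ge2$ and $K\ge1$ the code above has length at most (\ref{eqlen}) and false
drop rate
\begin{equation}
\vartheta\le\tau_k+\frac7m+P\bigl(|Y|-|X|>K^k\bigr).
\end{equation}
If the source weight has standard deviation at most $\sigma$, where $\sigma\ge1$,
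then the choice $K=(\sigma\sqrt m)^{1/k}$ gives $\vartheta\le\tau_k+8/m$.
\end{theorem}

The design uses only $\sigma$ and $m$ sample records, and every target bit is
evaluated with one mask. For a source of fixed weight we may take $k=K=1$. The
rate $\varepsilon$ is then reached with $O(\varepsilon^{-2}\ln(1/\varepsilon))$
bits, however large the weight and however strong the correlations.

\section{Worst case sources}\label{secworst}
The extremal graphs in Tur\'an's theorem have $k$ classes of equal size. We now
realise these classes by a source, whose weight distribution may be prescribed.

\textbf{Example 1:} Fix a distribution for the weight $W$ and integers $k\ge2$,
$K\ge1$, and put $w=K^{k-1}$. Let $\kappa$ be the largest probability with which
$W$ falls into $w$ consecutive integers. The positions are a set $G$ of size
$g\ge w$ and an ordered \emph{scaffold} whose length is the largest value of $W$.

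To draw a word, take $U$ uniform in $(0,1)$, let $W$ be the $U$-quantile of the
weight distribution, and put $t=\lceil kU\rceil$. If $W\ge w$, the word consists
of the first $W-K^{t-1}$ scaffold positions and a uniform $K^{t-1}$-subset of
$G$. Otherwise it consists of the first $W$ scaffold positions. Its weight is
always $W$.

Let $(W,t)$ and $(W',t')$ belong to the query and the record. The event $t<t'$
has probability $\tau_k$ and implies $W\le W'$. Hence the event
\[
t<t',\qquad W\ge w,\qquad W'\ge W+w
\]
has probability at least $\tau_k-2\kappa$. Condition on any values
$W,t,W',t'$ in this event. The scaffold part of the query is then contained in
that of the record, and (\ref{eqcount}) applies with $h\ge K$ and $r\le w$. So
every screen of length $n$ has
\begin{equation}\label{eqlowgen}
\vartheta\ge\tau_k-2\kappa-\frac nK-\frac wg.
\end{equation}

For $\sigma\ge1$ take $W$ uniform on $\{1,\ldots,\lceil\sigma\rceil\}$ and
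$g=\lceil\sigma\rceil$. The standard deviation is at most $\sigma$ and
$\kappa\le w/\sigma$. Thus
\begin{equation}\label{eqlow}
\vartheta^*(\sigma,n)\ge\tau_k-\frac nK-\frac{3K^{k-1}}\sigma,
\end{equation}
the case $w>\sigma$ being trivial.

If $1\le n\ll\sigma^{1/(k-1)}$, we can choose $K$ with
$n\ll K\ll\sigma^{1/(k-1)}$, and the right hand side tends to $\tau_k$. If
$n\gg\sigma^{1/k}$, then for each fixed $m$ the code of theorem~\ref{thmupper}
eventually has length at most $n$. Letting $m\to\infty$ afterwards, we obtain the
main result.

\begin{theorem}\label{thmmain}
Fix $k\ge2$ and let $\sigma\to\infty$. If $\sigma^{1/k}\ll n\ll\sigma^{1/(k-1)}$,
then
\[
\vartheta^*(\sigma,n)\to\frac{k-1}{2k}.
\]
The limit is the same if all screens are admitted in place of monotone maps. It
is also the same if only bits of the types $\vee$ and $\wedge$ are admitted.
\end{theorem}

The sources used in (\ref{eqlow}) have $N=2\lceil\sigma\rceil$, and the standard
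deviation never exceeds $N$. The theorem therefore holds with $N$ in place of
$\sigma$ if the supremum is taken over all sources on $N$ descriptors.

It also holds, with $N$ unrestricted, if we prescribe any weight distributions of
standard deviation $\sigma$ whose point probabilities are $O(1/\sigma)$, since
then $\kappa=O(w/\sigma)$ in (\ref{eqlowgen}). Binomial distributions are an
example. So the worst case is already met by sources that have the same generating
function $\Pi$, in the sense of \cite{Gun08}, as independent bits.

The estimates allow $k$ to grow. Let $\ln\ln\sigma\ll\ln n\ll\ln\sigma$, put
$\ell=\ln\sigma/\ln n$, and fix $0<\eta<1$. With $k=\lceil(1+\eta)\ell\rceil$ and
$m=k^2=n^{o(1)}$, the code of theorem~\ref{thmupper} has length at most
$n^{1/(1+\eta)+o(1)}$ and rate at most $\tau_k+8/k^2$. With
$k=\lfloor(1-\eta)\ell\rfloor$ and $K=nk^2$, inequality (\ref{eqlow}) gives the
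lower bound $\tau_k-1/k^2-\sigma^{-\eta+o(1)}$. In this range, therefore,
\begin{equation}
\vartheta^*(\sigma,n)=\frac12-(1+o(1))\frac{\ln n}{2\ln\sigma}.
\end{equation}

\section{Codes without a dual part or without a sample}\label{secneed}
The code suggested in \cite{Gun08} for the general case is superimposed, and it
depends on the source only through the weight distribution. Each of these two
properties by itself rules out the rates of theorem~\ref{thmmain}.

\textbf{Example 2:} Superimposed codes. Take $c$ disjoint sets of $r+1$ positions
each. A word is obtained by choosing one of these sets and deleting one position,
both uniformly. The weight is always $r$, and every descriptor has probability
less than $1/c$.

Each bit of a superimposed code has the form $x\cap T\ne\emptyset$. Let $G$ be
one of the $c$ sets. The bit can reject the pair
$(G\setminus\{i\},G\setminus\{j\})$ only if $T\cap G=\{j\}$. So at most $n$ of
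the $r+1$ records in $G$ are ever rejected for a query in $G$. Query and record
lie in the same set with probability $1/c$, whence every superimposed code has
\begin{equation}
\vartheta\ge\frac1c\left(1-\frac{n+1}{r+1}\right).
\end{equation}
For $c=1$ and $n\ll r$ almost every pair is a false drop. For $c=2$ the rate is
still at least $1/2-o(1)$, although all descriptor probabilities are below $1/2$,
as the suggestion in \cite{Gun08} asks. On the same sources
theorem~\ref{thmupper} gives a rate tending to $0$ as soon as $n\to\infty$. A
restriction to superposition can thus raise the necessary length from a constant
to the order of $r$.

\textbf{Example 3:} Codes designed from the weight distribution. Let $W$ be
uniform on $\{1,\ldots,\lceil\sigma\rceil\}$ and $N=\lceil\sigma\rceil^2$. For an
ordering $\pi$ of the positions, consider the source whose words consist of the
first $W-1$ positions and one further position chosen uniformly. All these
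sources have the same weight distribution.

Fix a screen, possibly random, and choose $\pi$ uniformly and independently of
it. For an integer $w\ge1$ the weights of query and record satisfy $W'\ge W+w$
with probability at least $1/2-w/\sigma$. Condition on such weights and on the
set $C$ of the first $W-1$ positions. Outside $C$, the query is a uniform
singleton and the record is an independent uniform set of size $W'-W+1$. Now
(\ref{eqcount}) applies with $h\ge w$ and $r/g\le W'/N\le1/\sigma$. Taking
$w=\lceil\sqrt{n\sigma}\,\rceil$, we find that for $n\ge1$ some $\pi$ gives
\begin{equation}
\vartheta\ge\frac12-\frac w\sigma-\frac nw-\frac1\sigma
\ge\frac12-4\sqrt{\frac n\sigma}.
\end{equation}
Without further knowledge of the source, no screen of length $n\ll\sigma$ can
guarantee a rate below $1/2-o(1)$. A bounded number of sample records brings the
guarantee arbitrarily close to $\tau_k$ once $n\gg\sigma^{1/k}$.

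\section{Long codes}\label{seclong}
For $n\ge\sigma$ no sample is needed, provided we allow more complicated bits. We
use a variant of Talagrand's random monotone formulas \cite{Tal96}. Fix a real
number $\mu$ and a scale $\lambda\ge1$. Select each set $V$ of positions,
including the empty set, independently with probability
\[
1-\exp\Bigl(-e^{-\mu/\lambda}\bigl(e^{1/\lambda}-1\bigr)^{|V|}\Bigr),
\]
and let $f(x)=1$ if $x$ contains a selected set. By the binomial theorem
$P(f(x)=0)=e^{-\phi(x)}$, where $\phi(x)=e^{(|x|-\mu)/\lambda}$. The subsets of
$y$ and the subsets of $x$ not contained in $y$ are selected independently. Hence
$f$ rejects $(x,y)$ with probability
\begin{equation}\label{eqdnf}
e^{-\phi(y)}\Bigl(1-e^{-(\phi(x)-\phi(x\cap y))}\Bigr).
\end{equation}
Let $x\not\subseteq y$, and let both weights be within $\lambda$ of $\mu$. Then
$\phi(y)\le e$ and
\[
\phi(x)-\phi(x\cap y)\ge e^{-1}\bigl(1-e^{-1/\lambda}\bigr)\ge\frac1{2e\lambda}.
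\]
So (\ref{eqdnf}) is at least $e^{-e}/(2e\lambda+1)\ge1/(100\lambda)$.

For $j=1,\ldots,\lfloor\log_4n\rfloor$ take $n_j=\lfloor n/2^j\rfloor$
independent bits of scale $\lambda_j=n/4^j$. These are at most $n$ bits in all.
Given $x\not\subseteq y$, let $\delta$ be the largest of the numbers $1$,
$\bigl||x|-\mu\bigr|$ and $\bigl||y|-\mu\bigr|$. If $\delta\le n/4$, choose the
largest $j$ with $\lambda_j\ge\delta$. Then $\lambda_j<4\delta$, and
\[
\frac{n_j}{\lambda_j}\ge2^{j-1}\ge\frac14\sqrt{\frac n\delta}.
\]
The pair is therefore accepted with probability at most
\[
\exp\Bigl(-\tfrac1{400}\sqrt{n/\delta}\Bigr)\le C_0\frac{\delta^2}{n^2}
\]
for an absolute constant $C_0\ge16$. The bound $C_0\delta^2/n^2$ is trivial for
$\delta>n/4$. If $\mu$ is the mean weight and $\sigma\ge1$, then $\delta^2$ has
expectation at most $1+2\sigma^2\le3\sigma^2$. Thus
$\vartheta\le3C_0\sigma^2/n^2$.

For the converse let $n\ge\sigma\ge1$, $N=4(n+1)$ and
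$p=\sigma^2/(2n^2)\le1/2$. Let a word be a uniform $(n+1)$-set with probability
$p$, and a uniform singleton otherwise. Its weight has variance
$p(1-p)n^2\le\sigma^2$. The first inequality in (\ref{eqcount}), applied to light
queries and heavy records, gives $\vartheta\ge p(1-p)(1/2-1/4)\ge p/8$ for every
screen. The two estimates combine to:

\begin{theorem}\label{thmlong}
There is an absolute constant $C$ such that for $n\ge\sigma\ge1$
\begin{equation}
\frac{\sigma^2}{16n^2}\le\vartheta^*(\sigma,n)\le\frac{C\sigma^2}{n^2}.
\end{equation}
The lower bound holds for all screens. The upper bound is attained by a random
monotone code that depends on the source only through its mean weight. It holds
for every joint distribution of query and record in which both weights have mean
square deviation at most $\sigma^2$ from a known value $\mu$.
\end{theorem}

Unlike the masks of section~\ref{secsample}, these bits may take exponential time
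to evaluate.

\section{Arbitrary partial orders}\label{secposet}
We finally drop the descriptors altogether. Let $\mathcal P$ be a partial order
on $M$ elements, for instance a database of graphs under the subgraph relation.
For a monotone map $\psi:\mathcal P\to\{0,1\}^n$ call an ordered pair $(x,y)$
\emph{false} if $x\not\le y$ and $\psi(x)\le\psi(y)$.

Represent each element by the set of elements below or equal to it. This turns
the order into inclusion, and all weights lie between $1$ and $M$. Apply
theorem~\ref{thmupper} to the uniform source with $K=M^{1/k}$. It yields a map of
length $O_{k,m}(M^{1/k})$ with at most $(\tau_k+7/m)M^2$ false pairs.

For the converse we use a layered expander order as in \cite{Fox06}. Put
$v=\lfloor M/k\rfloor$ and let $D\ge1$ be an integer. On $\{1,\ldots,v\}$ draw an
arc from each point to itself and to $D$ independent uniform points. Sets $A,B$
with $|A||B|\ge2v^2/D$ have no arc from $A$ to $B$ with probability at most
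$e^{-D|A||B|/v}\le e^{-2v}$. Since $4^ve^{-2v}<1$, we can fix the arcs so that
this happens for no $A,B$.

Take $k$ copies of $\{1,\ldots,v\}$ as layers. Put a point of layer $i$ below a
point of layer $j>i$ if a walk of $j-i$ arcs leads from the first to the second.
This relation is transitive. The remaining $M-kv$ elements are left isolated.

Consider two layers $i<j$. Because of the loops, every arc gives a comparable
pair between them. The pairs from layer $i$ to layer $j$ that one monotone bit
rejects form a product $A\times B$ with no comparable pair, so there are fewer
than $2v^2/D$ of them. At most $v(D+1)^{k-1}$ pairs between the two layers are
comparable. Every monotone map of length $n$ thus has at least
\[
\binom k2v^2\left(1-\frac{2n}D-\frac{(D+1)^{k-1}}v\right)
\]
false pairs. If $1\le n\ll M^{1/(k-1)}$, choose $n\ll D\ll M^{1/(k-1)}$, and this
number is $(\tau_k-o(1))M^2$. We arrive at a Tur\'an theorem for approximations
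to the $2$-dimension.

\begin{theorem}\label{thmposet}
Fix $k\ge2$ and let $M\to\infty$. If $n\gg M^{1/k}$, then every partial order on
$M$ elements has a monotone map to $\{0,1\}^n$ with at most
$(1-1/k+o(1))\binom M2$ false pairs. If $1\le n\ll M^{1/(k-1)}$, then there is a
partial order on $M$ elements for which every such map has at least
$(1-1/k-o(1))\binom M2$ false pairs.
\end{theorem}

We have not determined the shape of the transition at $n\asymp\sigma^{1/k}$ or
the best constant in theorem~\ref{thmlong}. The numerical constants in
(\ref{eqlen}) were chosen for short proofs and would have to be tuned before use
on an actual database.

\end{document}
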